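# Matching a graph to a bipartite Ising network: sharp thresholds and the advantage of criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipartite-to-unipartite graph matching seeks the alignment between a known graph on $n$ vertices and a bipartite network whose $m$ columns are samples of a Markov random field on a shuffled copy of that graph. We ask at which interaction strength this task is easiest. For the ferromagnetic Ising model on a random regular graph of degree at least four, or on a periodic lattice, we prove that matching passes from impossible to almost exact at $m=(\log n)/\iota$, where $\iota$ is the multi-information per vertex of the pure phase. This holds at every temperature. On random regular graphs and on the square lattice, the threshold is smallest at the critical temperature. Matching after a one-mode projection recovers almost all edges down to the threshold, and on lattices a polynomial-time algorithm recovers almost all vertices. We also find the threshold for planar and other hyperfinite graphs with inhomogeneous parameters and decaying correlations, and show that profile likelihood attains it.

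## 1 Introduction

Sharp recovery thresholds for graph matching are known for several models of two correlated unipartite graphs (Wu, Xu and Yu, 2022). Arroyo, Priebe and Lyzinski (2020) introduced a different setting, in which one network is bipartite and its columns follow a graphical model on the other. They proposed a profile likelihood estimator, proved its consistency, and gave a finite-sample condition in the Gaussian case. For a one-parameter Ising model, they showed that maximum likelihood amounts to collapsing the bipartite network and then matching two unipartite graphs.

Their sufficient condition becomes milder as the interactions grow. For binary data this trend cannot continue, since weak interactions leave little trace of the graph and strong ones make all rows nearly identical. This paper asks where the best case lies. For bounded degrees, $O(\log n)$ columns suffice to learn the whole graph (Bresler, 2015), so an answer requires the exact constant in front of $\log n$. To our knowledge, this constant was not known for Ising models on lattices or random regular graphs.

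The closest result is due to Wang and Hu (2026), who match several shuffled views of independent objects. Their threshold is governed by the shared information of one object, a ratio minimized over partitions that comes from secret key agreement (Csiszár and Narayan, 2004; Chan et al., 2015). In our language, their graph is a disjoint union of identical components. Our graphs are connected, may be expanders, and may be at or beyond a phase transition. Thresholds for sparse graphs hidden among independent edge weights (Hou and Liu, 2026) do not apply either, because the collapsed network here has rank $O(\log n)$.

On lattices, the problem resembles recovering the layout of shuffled pixels (Le Roux et al., 2007), and our algorithm borrows the use of windows from random jigsaw puzzles (Bordenave, Feige and Mossel, 2016). The lattice constant $\iota$ was studied as a measure of complexity by Erb and Ay (2004). Our results identify its reciprocal as a sample size.

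## 2 Problem formulation

### 2.1 The model and the estimators

Let $A$ be a graph with vertex set $V=[n]$ and edge set $E$. We code the presence and absence of a bipartite edge by $+1$ and $-1$, which only reparametrizes the Ising model. Let $X\in\{\pm1\}^{n\times m}$ have rows $X_v$ and independent columns with law

$$\mu(x)=\frac1Z\exp\Big(\sum_{uv\in E}\Theta_{uv}x_ux_v+\sum_v\beta_vx_v\Big).$$

The bipartite network $B$ has rows $B_{\pi(v)}=X_v$, where $\pi$ is an independent uniform permutation. We observe $A$ and $B$. Logarithms are natural, $m=\lfloor c\log n\rfloor$ with $c>0$ fixed, and $n\to\infty$. The model is *homogeneous* if $\Theta_{uv}=\theta>0$ on all edges and $\beta=0$.

For an estimator $\hat\pi$, put $\sigma=\pi^{-1}\hat\pi$. Its edge error and vertex overlap are

$$\mathrm{err}=\#\{uv\in E:\sigma(u)\sigma(v)\notin E\},\qquad \mathrm{ov}=\max_{g\in\mathrm{Aut}(A)}\#\{v:\sigma(v)=g(v)\}.$$

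We say that *nothing can be recovered* if every estimator, even one that knows the parameters, has $\mathrm{err}=|E|-o_P(n)$ and $\mathrm{ov}=o_P(n)$.

We study two estimators from Arroyo et al. (2020), neither of which needs the parameters.

- **Profile likelihood.** The estimator $\hat\pi_{\rm PL}$ maximizes $\sup_\nu\nu^{\otimes m}\big((B_{\hat\pi(v)})_v\big)$, where $\nu$ ranges over all Ising models on $A$.
- **Collapsed matching.** The estimator $\hat\pi_{\rm C}$ maximizes $\sum_{uv\in E}(BB^\top)_{\hat\pi(u)\hat\pi(v)}$. In the homogeneous model it maximizes the likelihood under the true parameters.

### 2.2 Information across a partition

At low temperature each column carries a global sign, which we remove. Let $\xi=s(x)x$, where $s(x)$ is the sign of $\sum_vx_v$, equal to $1$ on ties. In Section 3.2 we also allow the choice $s\equiv1$. In both cases $s$ can be computed from a shuffled column. Write $H(S)$ for the entropy of $\xi_S$. For a partition $\mathcal P$ of a set $S\subseteq V$, define

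$$\mathcal I(\mathcal P)=\sum_{C\in\mathcal P}H(C)-H(S).$$

## 3 Sharp thresholds for the matching problem

All proofs are in the Appendix.

### 3.1 Matching a random regular graph via collapsing

Let $\lambda$ be the largest solution of $\lambda=(d-1)\operatorname{atanh}(\tanh\theta\tanh\lambda)$, and let

$$p(a,b)\propto\exp\{\theta ab+\lambda(a+b)\},\qquad a,b\in\{\pm1\}.$$

This is the law of an edge in the plus state on the $d$-regular tree. Let $I$ be the mutual information between its two coordinates.

**Theorem 1.** *Consider the homogeneous model on a uniformly random $d$-regular graph, with $d\ge4$ and $\theta>0$ fixed. Put $\iota=dI/2$.*

1. *$H(\pi\mid A,B)=(1-c\iota)_+\,n\log n+o(n\log n)$.*
2. *If $c\iota>1$, then $\hat\pi_{\rm C}$ agrees with $\pi$ on $n-o_P(n)$ vertices. If $c\iota<1$, nothing can be recovered.*
3. *As a function of $\theta$, the constant $\iota$ has its unique maximum at the critical point $\theta_c=\operatorname{atanh}\frac1{d-1}$.*
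4. *If $c\iota<d/2$, no estimator that sees only $B$ recovers the edge set $\pi(E)$ up to $o_P(n)$ errors.*

For $d=4$ the smallest threshold is about $8.83\log n$. Arroyo et al. (2020) suggested that estimating the graphical model is harder than matching it. Part 4 confirms this: it takes at least $d/2$ times as many columns.

The main difficulty is that a false alignment reuses the rows of the true one, so their scores are dependent. The proof handles this by conditioning on a sparse sample of edges and applying a hypercontractive inequality.

### 3.2 Matching a hyperfinite graph via profile likelihood

We next allow inhomogeneous parameters, under three conditions on the sequence of models.

- **(A1)** The graph is connected. For a constant $\Delta$, degrees are at most $\Delta$, $1/\Delta\le|\Theta_{uv}|\le\Delta$ on edges, and $|\beta_v|\le\Delta$.
- **(A2)** For each $\varepsilon>0$ there is $K$ such that, for large $n$, $V$ splits into *tiles* of size at most $K$ with at most $\varepsilon n$ edges between tiles.
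- **(A3)** For each $K$ and $\varepsilon>0$ there is $R$ such that, for large $n$, the law of $(\xi_S,\xi_T)$ is pointwise at most $e^\varepsilon$ times the product of its two marginals whenever $|S|,|T|\le K$ and $\operatorname{dist}(S,T)>R$.

Condition (A2) is hyperfiniteness, which holds for lattices and for planar graphs of bounded degree. Condition (A3) requires no rate of decay, which allows us to include critical points.

**Theorem 2.** *Assume (A1)–(A3), and let $\mathcal P$ range over partitions of $V$.*

1. *$H(\pi\mid B)=\max_{\mathcal P}\{|\mathcal P|\log n-m\,\mathcal I(\mathcal P)\}+o(n\log n)$.*
2. *Put*
$$\iota=\inf_{0<\eta<1}\ \liminf_{n\to\infty}\ \min_{|\mathcal P|\ge\eta n}\frac{\mathcal I(\mathcal P)}{|\mathcal P|}.$$
*If $c\iota>1$, then $\hat\pi_{\rm PL}$ has $\mathrm{err}=o_P(n)$, and so does $\hat\pi_{\rm C}$ in the homogeneous model. If $c\iota<1$, no estimator has $\mathrm{err}=o_P(n)$.*

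Thus profile likelihood is optimal to the constant, although it fits more nuisance parameters than there are vertices.

### 3.3 Matching a lattice in polynomial time

Let $\mu^+$ be the plus state on $\mathbb Z^d$ and let $\prec$ be the lexicographic order. Put

$$\iota=I_{\mu^+}\big(x_0;(x_z)_{z\prec0}\big).\tag{1}$$

This is the entropy of one spin minus the entropy per site of $\mu^+$ (Georgii, 2011, Chapter 15).

**Theorem 3.** *Consider the homogeneous model on the torus $(\mathbb Z/L\mathbb Z)^d$, with $n=L^d$ and with $d\ge2$ and $\theta>0$ fixed. Let $\iota$ be given by (1).*

1. *$H(\pi\mid B)=(1-c\iota)_+\,n\log n+o(n\log n)$. If $c\iota<1$, nothing can be recovered. If $c\iota>1$, both $\hat\pi_{\rm PL}$ and $\hat\pi_{\rm C}$ have $\mathrm{err}=o_P(n)$.*
2. *If $c\iota>1$, Algorithm 1, with constants depending only on $(d,\theta,c)$, runs in polynomial time. For some $\delta>0$ it has $\mathrm{ov}\ge n-n^{1-\delta}$ with probability tending to one.*

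For $d=2$, Erb and Ay (2004) proved that (1) is maximized at the critical point, so matching is again easiest there. With $G$ denoting Catalan's constant, Onsager's solution gives

$$\iota(\theta_c)=\frac{\log2}2+\frac{\log(1+\sqrt2)}{\sqrt2}-\frac{2G}{\pi}\approx0.3867,$$

a threshold of about $2.586\log n$ columns.

The algorithm uses constants $\gamma',\rho,r,T,w$, chosen in Appendix C. Let $\Lambda_k=\{-k,\dots,k\}^d$ and $Q=\{z\in\Lambda_r:z\prec0\}$. A *window* is an injection $\phi$ from $\Lambda_{2w}$ to the rows of $B$. A site $z\in\Lambda_{2w-r}$ is a *defect* of $\phi$ unless both of the following hold:

- the empirical mutual information between row $\phi(z)$ and the rows $\phi(z+Q)$ is at least $\gamma'$;
- $(BB^\top)_{\phi(z)\phi(z')}\ge\rho m$ for every neighbor $z'$ of $z$.

> **Algorithm 1: Lattice matching via overlapping windows**
>
> **Input:** the matrix $B$.
>
> 1. Multiply each column by its sign $s$.
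> 2. List all windows with at most $T$ defects, and let $\phi_0$ be any of them.
> 3. Traverse a spanning tree of the torus from $0$. On stepping from $a$ to $a+e$, consider the listed windows with $\phi(z)=\phi_a(z+e)$ for at least 90% of $z\in\Lambda_w$. Let $\phi_{a+e}$ be one with the fewest defects.
>
> **Output:** a permutation with $\hat\pi(a)=\phi_a(0)$ whenever that value occurs for only one $a$.

## 4 Conclusion

We have determined how many columns are needed to match a graph to a bipartite Ising network. On random regular graphs and on the square lattice, this number is smallest at the phase transition. In the homogeneous models we studied, collapsing followed by exact optimization loses nothing at the threshold.

Our results concern almost exact recovery, and we do not determine the threshold for exact recovery. We have no efficient algorithm at the threshold of Theorem 1, and the exponent in the running time of Algorithm 1 is large. Random cubic graphs, sparse Erdős–Rényi graphs, and the location of the maximum of (1) for $d\ge3$ remain open.

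## Appendix

We begin with four lemmas shared by the proofs. Write $\gamma=1/c$, let $\Xi$ be the matrix $X$ with each column multiplied by its sign, and let $\hat H(S)$ be the entropy of the empirical law of the columns of $\Xi_S$. The abbreviation w.h.p. means with probability tending to one. For a fixed graph,

$$H(\pi\mid B)=\log n!+mH(x)-H(B).\tag{2}$$

**Lemma 1.** *Uniformly over all $\mu$ and all partitions $\mathcal P$ of $V$,*
$$H(\pi\mid B)\ge|\mathcal P|\log n-m\,\mathcal I(\mathcal P)-o(n\log n).$$

*Proof.* Order each block, fix $K$, and describe $B$ in stages. The signs of the columns cost at most $m\log 2$. The unordered collection of ordered tuples $\pi(C)$ is specified by marking the first elements and naming the predecessor of every other element. This costs $(n-|\mathcal P|)\log n+O(n)$.

For each tuple longer than $K$, name its block and then give its rows, at cost at most $\log n+mH(C)$. For each other tuple, give the empirical law of its columns and then its rows, at cost $O_K(\log m)+m\,\mathbb E\hat H(C)$. Concavity gives $\mathbb E\hat H(C)\le H(C)$. Hence

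$$H(B)\le(n-|\mathcal P|+n/K)\log n+m\sum_CH(C)+O_K(n\log m).$$

Use (2) and $H(x)\ge H(V)$, and let $K$ grow. ∎

**Lemma 2.** *Suppose $\mu$ obeys the degree and parameter bounds in (A1). If $\nu$ is an Ising model on a graph of maximum degree at most $\Delta$ that lacks $k$ edges of $A$, then $\sum_x\sqrt{\mu(x)\nu(x)}\le e^{-a_0k}$, where $a_0=a_0(\Delta)>0$.*

*Proof.* Greedily choose a fixed fraction of the missing edges, disjoint and with no edge of either graph between them. Given all other spins, the chosen pairs are independent under both laws. Under $\nu$ each pair has a product law. Under $\mu$ its law lies in a compact set of non-product laws depending only on $\Delta$. So each pair contributes a factor bounded away from one. Sum over the other spins by Cauchy–Schwarz. ∎

The next two lemmas concern the models of Theorems 1 and 3. Let $\mu^+$ be the plus state on the infinite tree or lattice. Let $q$ be its one-site law, with entropy $h$ and mean $M$. Write $\mu_N^+$ for the model on $N$ with plus boundary condition. Let $M_r$ be its mean at the center when $N$ is a ball of radius $r$, so that $M_r\downarrow M$. Put $\bar x=n^{-1}\sum_v x_v$. We use the FKG and Griffiths inequalities (Friedli and Velenik, 2017, Chapter 3) and the following known facts.

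- **(F1)** On the box $[L]^d$ with free boundary, $|\bar x|\to M$ in probability. For $\theta>\theta_c$, see Couronné and Messikh (2004) if $d=2$, and Pisztora (1996) with Bodineau (2005, 2006) if $d\ge3$. For $\theta\le\theta_c$ one has $M=0$ (see Aizenman et al., 2015), and the statement follows by domination.
- **(F2)** Along $d$-regular edge expanders that converge locally to the tree, $\mathbb E|\bar x|\to M$ (Montanari et al., 2012). Also $n^{-1}\log Z$ converges to the Bethe free energy $\varphi(\theta)=\theta\varphi'(\theta)+h-dI/2$, where $\varphi'(\theta)=\frac d2\sum_{a,b} ab\,p(a,b)$ (Dembo and Montanari, 2010).

Random regular graphs are w.h.p. of the kind required in (F2), and we condition on such a graph when applying it. By convexity of $\log Z$, (F2) gives

$$H(x)=n(h-\iota)+o(n).\tag{3}$$

**Lemma 3.** *There is a set $V'$ of $n-o(n)$ vertices, equal to $V$ on the torus, with the following property. Fix $K$ and $r$. Let $S\subseteq V'$ have size at most $K$, and let $N$ be its $r$-neighborhood. Uniformly in $S$, the law of $\xi_S$ given $x_{N^c}$ is within expected total variation distance $K(M_r-M)+o(1)$ of the law of $x_S$ under $\mu^+_N$. Moreover, $s(x)$ w.h.p. equals a function of $x_{N^c}$.*

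*Proof.* On the torus, (F1) and Griffiths' inequality give $\mathbb E\bar x^2\ge M^2-o(1)$. Dominating $x$ and $-x$ by independent large boxes with plus boundary gives $|\bar x|\le M+o_P(1)$. So in both models $n^{-1}\sum_v\mathbb E\xi_v=\mathbb E|\bar x|\to M$.

Condition on the spins outside an independent set of linear size. The Berry–Esseen theorem shows that $|\sum_v x_v|>2|N|$ w.h.p. In that case $s(x)$ equals the sign $s'$ of the sum over $N^c$. Given $x_{N^c}$, the vector $s'x_N$ is an Ising configuration with boundary condition $s'x_{N^c}$. It can therefore be coupled below $\zeta\sim\mu_N^+$.

Taking $S=\{v\}$ gives $\mathbb E\xi_v\le M_r+o(1)$ whenever the graph near $v$ agrees with the infinite graph. Since the average tends to $M$, all but $o(n)$ vertices have $\mathbb E\xi_v=M+o(1)$ and such a neighborhood of slowly growing radius. These form $V'$, and on the torus symmetry gives $V'=V$. Finally, for $v\in S$,

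$$\mathbb P(s'x_v\ne\zeta_v)=\tfrac12\mathbb E(\zeta_v-s'x_v)\le\tfrac12(M_r-M)+o(1).\qquad∎$$

Lemma 3 has three consequences.

- On subsets of $V'$ of bounded diameter, the law of $\xi$ converges to $\mu^+$.
- Condition (A3) holds on the torus. Indeed, $\mu_N^+$ factorizes over the components of $N$, and it gives each pattern on $S$ a probability bounded below independently of $r$.
- For distinct $u,v\in V'$ and fixed $\ell$, there is $c_\ell>0$ such that

$$\mathbb E\,\xi_u\xi_v\ge M^2+c_\ell\mathbf 1\{\operatorname{dist}(u,v)\le\ell\}-o(1).\tag{4}$$

For (4), use factorization for distant pairs and convergence to $\mu^+$ for nearby ones. By FKG, a covariance under $\mu^+$ is at least the expected covariance given all spins off a shortest path, which is positive.

The next proof follows the area-theorem approach to all-or-nothing results, as in Reeves et al. (2019).

**Lemma 4.** *Suppose (3) holds and $H(\pi\mid A,B)=o(n\log n)$ when $c=1/\iota$. Then nothing can be recovered when $c\iota<1$.*

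*Proof.* Let $a_k$ be the entropy of column $k+1$ of $B$ given $A$ and the first $k$ columns. It is nonincreasing in $k$. If $y$ is that column multiplied by its sign, then $-\mathbb E\log q^{\otimes n}(y)=nh+o(n)$, so $a_k\le nh+o(n)$. With $m'=\lfloor\log n/\iota\rfloor$, (2) and (3) give $\sum_{k<m'}a_k=m'nh+o(n\log n)$. Hence $a_m=nh+o(n)$. For column $m+1$ this means

$$\mathbb E\,\mathrm{KL}\big(\mathcal L(y\mid A,B)\,\|\,q^{\otimes n}\big)=o(n).$$

Let $E_\ell$ be the set of pairs at distance between $1$ and $\ell$ in $A$. For any estimator, split $\hat\pi(E_\ell)$ into boundedly many matchings. Superadditivity of KL on each matching and Pinsker's inequality give

$$\mathbb E\sum_{ij\in\hat\pi(E_\ell)}(y_iy_j-M^2)=o(n).$$

Conditioning on $(A,B,\pi)$ and using (4), the left side is at least $c_\ell\,\mathbb E|\hat\pi(E_\ell)\cap\pi(E_\ell)|-o(n)$. So this intersection has size $o_P(n)$.

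The case $\ell=1$ is the claim about edges. For vertices, a set of size $\alpha n$ contains at least $\alpha n/4$ pairs of $E_\ell$ when $\ell$ is large. This is because its members with no partner are centers of disjoint balls of radius $\lfloor\ell/2\rfloor$. Hence $\mathrm{ov}=o_P(n)$. ∎

### A Proof of Theorem 1

We first need a hypercontractive inequality. The link between such norms and spin systems on regular graphs is due to Galanis et al. (2015).

**Lemma 5.** *Let $t=d/(d-1)$. For every $m$ and all $f,g\ge0$ on $\{\pm1\}^m$,*
$$\mathbb E_{(a,b)\sim p^{\otimes m}}f(a)g(b)\le\|f\|_{L^t(q^{\otimes m})}\|g\|_{L^t(q^{\otimes m})}.$$

*Proof.* The inequality tensorizes by induction, so take $m=1$. Let $\mathsf K(a,b)=e^{\theta ab}$ and $\psi_y(a)=e^{ya}$. The equation for $\lambda$ says that $\mathsf K\psi_\lambda\propto\psi_\lambda^{t-1}$, so $q\propto\psi_\lambda^t$. The claim is thus that $F=G=\psi_\lambda$ maximizes $\langle F,\mathsf KG\rangle/(\|F\|_t\|G\|_t)$ for counting measure.

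As $\mathsf K$ is positive definite, it suffices to consider $F=G=\psi_y$. The logarithm of the ratio is even in $y$, and its derivative is

$$2\tanh\big(y+\operatorname{atanh}(\tanh\theta\tanh y)\big)-2\tanh\big(y+\tfrac y{d-1}\big).$$

The function $\operatorname{atanh}(\tanh\theta\tanh y)$ is concave for $y\ge0$. So the derivative is nonnegative on $[0,\lambda]$ and nonpositive afterwards. ∎

*Proof of Theorem 1, parts 1 and 4.* The lower bound in part 1 follows from Lemma 1 with singleton blocks, together with (3). Extra columns cannot increase the conditional entropy, so for the upper bound we may assume $\log n\ge m\iota$.

Let $\pi'$ be an independent draw from the posterior and put $\sigma=\pi^{-1}\pi'$. Define $Y_v=\Xi_{\sigma(v)}$ and the *label* $Z_v=(\Xi_v,Y_v)$. Then $(A,Y)$ has the same law as $(A,\Xi)$, and

$$H(\pi\mid A,B)=H(\pi'\mid A,B,\pi)\le H(\sigma\mid A,\Xi)=H(\sigma,A\mid\Xi)-H(A\mid\Xi).\tag{5}$$

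There are $n^{dn/2}e^{O(n)}$ regular graphs, and $H(\Xi)\le mnh+o(mn)$ by subadditivity. So (3) gives, for every $c$,

$$H(A\mid\Xi)=H(A)+H(\Xi\mid A)-H(\Xi)\ge\tfrac{dn}2(\log n-mI)-o(mn).\tag{6}$$

The pair $(\pi(A),B)$ has the law of $(A,X)$, the column signs have entropy $O(m)$, and $o(n)$ edge errors can be listed at cost $o(n\log n)$. Thus (6) proves part 4. It remains to bound $H(\sigma,A\mid\Xi)$.

**Step 1: conditioning on a sample.** We use the pinning argument of Montanari (2008). Draw independent uniform directed edges $(v_0,v_1),e_1,e_2,\dots$ of $A$. Write $\Xi_0=\Xi_{v_0}$, $\Xi_1=\Xi_{v_1}$, and similarly for $Y$ and $Z$. Let $\mathcal S_k$ list the labels of the endpoints of $e_1,\dots,e_k$.

Since $H(Z_0)\le2m$, the chain rule gives some $k\le n/m$ such that

$$I(Z_0;Z_w\mid\mathcal S_k)\le2m^2/n,\tag{7}$$

where $w$ is the tail of $e_{k+1}$, an independent uniform vertex. Put $\mathcal S=\mathcal S_k$, so that $H(\mathcal S)=O(n)$.

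Let $\mathsf i(\cdot\,;\cdot)$ and $\mathsf i(\cdot\,;\cdot\mid\cdot)$ denote information densities computed given $\mathcal S$. For example,

$$\mathsf i(U;U')=\log\frac{\mathbb P(U,U'\mid\mathcal S)}{\mathbb P(U\mid\mathcal S)\,\mathbb P(U'\mid\mathcal S)}.$$

Set $\mathsf i_{01}=\mathsf i(Z_0;Z_1)$, $\mathsf j_0=\mathsf i(\Xi_0;Y_0)$ and $\mathsf j_1=\mathsf i(\Xi_1;Y_1)$.

**Step 2: describing $A$ and $\sigma$.** For vertices $u,v$, let $a(u,v)$ be the function $\min(1,e^{\mathsf i_{01}}/n)$ evaluated at the labels $(Z_u,Z_v)$. If the two labels were independent given $\mathcal S$, its mean would be at most $1/n$. For $0\le f\le1$, the variational formula for KL gives $\mathbb E_Pf\le\mathrm{KL}(P\|P')+2\,\mathbb E_{P'}f$. Hence (7) yields $\mathbb E\sum_{u,v}a(u,v)=O(m^2n)$.

Coding a pair with probability proportional to $a$ and using Jensen's inequality,

$$H(v_0,v_1\mid\sigma,\Xi,\mathcal S)\le\log n+\mathbb E(\log n-\mathsf i_{01})_++O(\log m).$$

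List the edges of $A$ in random order with random orientations. This adds at least $\log(dn/2)!$ to the entropy of $A$, and each entry is distributed as $(v_0,v_1)$. Therefore

$$H(A\mid\sigma,\Xi,\mathcal S)\le\tfrac{dn}2\,\mathbb E(\log n-\mathsf i_{01})_++O(n\log m).$$

Similarly, let $b(u,v)$ be $\min(1,e^{\mathsf j_0}/n)$ evaluated at $(\Xi_u,\Xi_v)$. Because $Y$ is a rearrangement of $\Xi$, the sum $\sum_vb(u,v)$ is unchanged if we evaluate at $(\Xi_u,Y_v)$ instead. So (7) gives $\mathbb E\sum_vb(v_0,v)=O(m^2)$. Coding each $\sigma(u)$ with probability proportional to $b(u,\cdot)$,

$$H(\sigma\mid\Xi,\mathcal S)\le n\,\mathbb E(\log n-\mathsf j_0)_++O(n\log m).$$

Let a bar denote the minimum with $\log n$. As $\mathsf j_0$ and $\mathsf j_1$ have the same law, we obtain

$$\tfrac1nH(\sigma,A\mid\Xi)\le\big(1+\tfrac d2\big)\log n-\tfrac12\,\mathbb E\big[\bar{\mathsf j}_0+\bar{\mathsf j}_1+d\,\bar{\mathsf i}_{01}\big]+o(m).\tag{8}$$

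**Step 3: the sample says little about one edge.** Fix $\varepsilon>0$. By Lemma 3, for large $r$ all but $o(n)$ edges $e$ satisfy $H(\xi_e\mid\xi_{N^c})\ge H(p)-\varepsilon$, where $N$ is the $r$-neighborhood of $e$. Split the directed edges into boundedly many classes, each consisting of edges at mutual distance greater than $r$. For each class $\mathcal C$, given $A$,

$$\sum_{e\in\mathcal C}H(\Xi_e\mid\mathcal S)\ge H(\Xi_{\mathcal C})-O(n)\ge m|\mathcal C|\,(H(p)-\varepsilon)-o(mn).$$

Hence $H(\Xi_0,\Xi_1\mid\mathcal S)\ge mH(p)-o(m)$. The law of $\xi_e$ converges to $p$ for most $e$. So the expected KL divergence of $\mathcal L(\Xi_0,\Xi_1\mid\mathcal S)$ from $p^{\otimes m}$ is $o(m)$.

The negative part of a log-likelihood ratio has mean at most one. It follows that, with errors $o(m)$ in $L^1$,

$$\log\mathbb P(\Xi_0,\Xi_1\mid\mathcal S)\approx\log p^{\otimes m}(\Xi_0,\Xi_1),\qquad\log\mathbb P(\Xi_k\mid\mathcal S)\approx\log q^{\otimes m}(\Xi_k)\quad(k=0,1).\tag{9}$$

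The law of large numbers then gives $\mathsf i(\Xi_0;\Xi_1)=mI+o(m)$ in $L^1$. The only property of $\mathcal S$ used here is that it takes $e^{O(n)}$ values, so the same holds for $Y$.

**Step 4: three inequalities.** Write $F\gtrsim G$ if $\mathbb E(G-F)_+=o(m)$. Every conditional information density satisfies $\mathbb Ee^{-\mathsf i}\le1$, and hence $\mathsf i\gtrsim0$.

For any variable $U$, let $f_0,f_1,f_{01}$ be the densities of $\Xi_0$, $\Xi_1$ and $(\Xi_0,\Xi_1)$ given $(U,\mathcal S)$, relative to $q^{\otimes m}$, $q^{\otimes m}$ and $p^{\otimes m}$. Lemma 5 gives $\mathbb E[(f_0f_1)^{1/t}/f_{01}]\le1$. With (9), this yields

$$d\,\mathsf i(U;\Xi_0,\Xi_1)\gtrsim(d-1)\big[\mathsf i(U;\Xi_0)+\mathsf i(U;\Xi_1)\big].\tag{10}$$

We claim that

$$\mathsf i_{01}\gtrsim mI,\qquad d\,\mathsf i_{01}+\mathsf j_1\gtrsim(2d-1)mI,\qquad d\,\mathsf i_{01}+\mathsf j_0+\mathsf j_1\gtrsim2d\,mI.\tag{11}$$

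The first inequality follows from the chain rule

$$\mathsf i_{01}=\mathsf i(\Xi_0;\Xi_1)+\mathsf i(\Xi_0;Y_1\mid\Xi_1)+\mathsf i(Y_0;Z_1\mid\Xi_0).$$

For the second, put $\mathsf b=\mathsf i(\Xi_0;Y_1)$. Taking $U=Y_1$ in (10) gives $d\,\mathsf i(\Xi_0;Y_1\mid\Xi_1)+\mathsf j_1\gtrsim(d-1)\mathsf b$. Also,

$$\mathsf i(Y_0;Z_1\mid\Xi_0)\gtrsim\mathsf i(Y_0;Y_1\mid\Xi_0)=\mathsf i(Z_0;Y_1)-\mathsf b\gtrsim mI-\mathsf b.$$

Multiply the chain rule by $d$. Apply this bound to $d-1$ copies of its last term, and nonnegativity to the remaining copy. The terms in $\mathsf b$ cancel, which proves the second inequality.

For the third, use the identity

$$\mathsf i_{01}=\mathsf i(\Xi_0;\Xi_1)+\mathsf i(Y_0;Y_1)+\mathsf i(Y_0,Y_1;\Xi_0,\Xi_1)-\mathsf j_0-\mathsf j_1.$$

By (10) with $U=(Y_0,Y_1)$, the third term on the right is $\gtrsim\frac{d-1}d(\mathsf j_0+\mathsf j_1)$.

**Step 5: conclusion.** Recall that $\log n\ge dmI/2$. We claim that $\bar{\mathsf j}_0+\bar{\mathsf j}_1+d\,\bar{\mathsf i}_{01}\gtrsim2d\,mI$.

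If $\mathsf i_{01}\ge\log n$, this follows from $\mathsf j_0,\mathsf j_1\gtrsim0$ and $d\log n\ge2d\,mI$, which is where $d\ge4$ is used. Otherwise apply the first, second or third inequality of (11), according as two, one or none of $\mathsf j_0,\mathsf j_1$ exceed $\log n$. The second inequality also holds with $\mathsf j_0$, by symmetry.

Substituting in (8), and using (5) and (6),

$$\tfrac1nH(\pi\mid A,B)\le\big(1+\tfrac d2\big)\log n-d\,mI-\tfrac d2(\log n-mI)+o(m)=\log n-m\iota+o(m).\qquad∎$$

*Proof of Theorem 1, part 2.* The negative statement is Lemma 4, so let $c\iota>1$. Split the columns into the first $m_1=\lfloor\log n/\iota\rfloor$ and the remaining $m_2$, and call the latter part $X'$. Let $\omega(\sigma)$ be the posterior probability of $\pi\sigma$ given $A$ and the first $m_1$ columns of $B$. By part 1, $\omega(\mathrm{id})=e^{-o_P(mn)}$.

Let $\mathcal E(X')$ be $\sum_{uv\in E}x_ux_v$ summed over these columns and divided by $m_2n$. By (F2) and Chernoff's bound, it deviates from $\varphi'(\theta)$ by more than $\varepsilon$ with probability $e^{-\Omega(mn)}$. Let $\mathcal T=\{\mathcal E(X')\ge\varphi'(\theta)-\varepsilon\}$, and put $\mu_\sigma(x)=\mu(x\circ\sigma)$.

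Fix $\alpha>0$ and a permutation $\sigma$ with $\mathrm{err}\ge\alpha n$. On $\mathcal T$, either $\mathcal E(X'\circ\sigma)>\varphi'(\theta)+\varepsilon$, or $\mu^{\otimes m_2}(X')\ge e^{-2\theta\varepsilon m_2n}\mu_\sigma^{\otimes m_2}(X')$. By Lemma 2,

$$\mu_\sigma^{\otimes m_2}(\mathcal T)\le e^{-\Omega(mn)}+e^{(\theta\varepsilon-a_0\alpha)m_2n}=e^{-\Omega(mn)}$$

for small $\varepsilon$, uniformly in $\sigma$. Consequently,

$$\mathcal R=\sum_{\sigma:\ \mathrm{err}\ge\alpha n}\omega(\sigma)\,\frac{\mu_\sigma^{\otimes m_2}(X')}{\mu^{\otimes m_2}(X')}$$

satisfies $\mathbb E[\mathcal R\mathbf 1_{\mathcal T}]=e^{-\Omega(mn)}$. If one of these permutations were at least as likely as the truth, then $\mathcal R\ge\omega(\mathrm{id})$. Hence $\hat\pi_{\rm C}$ has $\mathrm{err}=o_P(n)$.

It remains to pass from edges to vertices. Let $\sigma$ have $n-j$ cycles. There are at most $2^nn^j$ such permutations, and each moves at most $2j$ vertices. If $v$ lies on a cycle of length $k_v$, then all but at most one of the pairs containing $v$ have $\sigma$-orbits of length at least $k_v$. So the number of complete orbits contained in $E$ is at most

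$$\frac12\sum_v\Big(1+\frac{d-1}{k_v}\Big)=\frac{dn}2-\frac{(d-1)j}2.$$

If $\mathrm{err}\le\alpha n$, the rest of $E$ consists of at most $\alpha n$ segments of orbits. We can specify $E$ by its set of starting pairs and their lengths. This leaves at most $e^{O(n)}n^{dn/2-(d-1)j/2+\alpha n}$ graphs. The probability that such a $\sigma$ exists with $j\ge4\alpha n$ is therefore at most

$$\sum_{j\ge4\alpha n}e^{O(n)}n^{-(d-3)j/2+\alpha n}\to0.\qquad∎$$

*Proof of Theorem 1, part 3.* Let $w=q(1)q(-1)$ and let $\rho$ be the correlation coefficient of $p$, so that $p(a,b)=q(a)q(b)+ab\rho w$. Regard $I$ as a function of $(\rho,w)$. Both $I$ and $\partial_\rho I$ vanish at $\rho=0$, and

$$\partial_\rho^2I=\sum_{a,b}\frac{w^2}{p(a,b)}=\frac{(1+\rho)\,w}{(1-\rho)\{\rho+w(1-\rho)^2\}}.$$

Thus $I$ is strictly increasing in each variable for $\rho>0$. For $\theta\le\theta_c$ we have $w=1/4$ and $\rho=\tanh\theta$. For $\theta>\theta_c$ we have $w<1/4$. Expanding Lemma 5 to second order at $f=g=1+\varepsilon(a-M)$ gives $\rho\le t-1=\tanh\theta_c$. ∎

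### B Proof of Theorem 2

Fix $\varepsilon>0$ and take tiles $U$ of size at most $K$ from (A2). Since $A$ is connected, there are at most $\varepsilon n+1$ tiles. Let $\partial$ be the set of endpoints of edges between tiles, so $|\partial|\le2\varepsilon n$. Constants in $O(\varepsilon n)$ are absolute.

The *clusters* of a set $S$ are its components when vertices at distance at most $R$ are joined. Put $\hat{\mathcal I}(S)=\sum_C\hat H(C)-\hat H(S)$, summing over clusters. Among sets of size at most $K$, there are $O(n^k)$ with $k$ clusters, and $O(n^{k-1})$ of these contain a given vertex.

**Lemma 6.** *Under (A3), for each $K$ and $\varepsilon$ there is $R\ge1$ such that $\mathbb P(\hat{\mathcal I}(S)\ge t)\le e^{-m(t-\varepsilon)}$ for large $n$, all $t$ and all $|S|\le K$.*

*Proof.* Choose $R$ so that the law of $\xi_S$ is at most $e^{\varepsilon/2}$ times the product of its cluster marginals. An empirical law $\nu$ then has KL divergence at least $\sum_CH(\nu_C)-H(\nu)-\varepsilon/2$ from the law of $\xi_S$. Each empirical law has probability at most $e^{-m\,\mathrm{KL}}$, and there are at most $(m+1)^{2^K}$ of them. ∎

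*Proof of Theorem 2, part 1.* The lower bound is Lemma 1. For the upper bound, call an injection $\phi$ from a tile $U$ to the rows *plausible* if $|\hat H(\phi C)-H(C)|\le\varepsilon/(K+1)$ for all $C\subseteq U$. This can be checked from $B$. The true injection is plausible w.h.p., uniformly over tiles.

Suppose a plausible $\phi$ pulls the clusters of its image back to a partition $\mathcal Q$ of $U$. Then $\hat{\mathcal I}(\phi U)\ge\mathcal I(\mathcal Q)-\varepsilon$. By Lemma 6, the expected number of plausible injections is at most $\sum_{\mathcal Q}O(n^{|\mathcal Q|})e^{-m(\mathcal I(\mathcal Q)-2\varepsilon)}$. Hence

$$H(\pi|_U\mid B)\le\max_{\mathcal Q}\{|\mathcal Q|\log n-m\,\mathcal I(\mathcal Q)\}+2\varepsilon m+o(m).$$

The maximizers $\mathcal Q_U$ together form a partition $\mathcal P$ of $V$, and

$$\mathcal I(\mathcal P)=\sum_U\mathcal I(\mathcal Q_U)+\sum_UH(U)-H(V).$$

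The Markov property gives $H(x)\ge H(x\mid x_\partial)\ge\sum_UH(x_U)-|\partial|\log2$. Passing from $x$ to $\xi$ changes each entropy by at most $\log2$, so

$$\sum_UH(U)-H(V)=O(\varepsilon n).\tag{12}$$

Sum over tiles and let $\varepsilon\to0$. ∎

*Proof of Theorem 2, part 2.* If $c\iota<1$, Lemma 1 gives $H(\pi\mid B)=\Omega(n\log n)$ along a subsequence. Given $\hat\pi$, we can describe $\pi$ along a spanning tree of $A$, paying $O(1)$ for each recovered edge and $\log n+O(1)$ for each missed one. So $\mathrm{err}=o_P(n)$ is impossible.

Let $c\iota>1$. Call $\sigma$ *likely* if $\sup_\nu\nu^{\otimes m}(X\circ\sigma)\ge\mu^{\otimes m}(X)$. Both estimators in the statement produce likely permutations. Let $\mathcal Q_\sigma$ be the partition of $V$ into the clusters of the sets $\sigma U$. We show that w.h.p. every likely $\sigma$ has few clusters, and then take a union bound.

Every Ising model on $A$ satisfies $\nu(y)\le\prod_U\nu(y_{U\setminus\partial}\mid y_{U\cap\partial})$. Bounding each factor by the empirical conditional entropy,

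$$m^{-1}\log\nu^{\otimes m}(X\circ\sigma)\le-\sum_U\hat H(\sigma U)+O(\varepsilon n).$$

Since $|\log\mu|=O(n)$, Chebyshev's inequality gives $m^{-1}\log\mu^{\otimes m}(X)=-H(V)+o_P(n)$. So w.h.p. every likely $\sigma$ has

$$\sum_U\hat H(\sigma U)\le H(V)+O(\varepsilon n).$$

Call a vertex *ordinary* if every set $S$ containing it, with $|S|\le K$ and $k$ clusters, has $\hat{\mathcal I}(S)\le\gamma(k-1)+2\varepsilon$, and also has $\hat H(S)\ge H(S)-\varepsilon$ when $k=1$. By Lemma 6 and the law of large numbers, all but $o_P(n)$ vertices are ordinary. If $\sigma U$ consists of ordinary vertices, then, summing over its clusters,

$$\hat H(\sigma U)\ge\sum_C\big(H(C)-\gamma-\varepsilon\big)-2\varepsilon.$$

The other tiles contribute $o_P(n)$ in total, uniformly in $\sigma$. Thus w.h.p. every likely $\sigma$ has $\mathcal I(\mathcal Q_\sigma)\le\gamma|\mathcal Q_\sigma|+O(\varepsilon n)$. As $\gamma<\iota$, for any $\eta>0$ we can choose $\varepsilon$ so that this forces $|\mathcal Q_\sigma|\le\eta n$. The permutations with this property form a deterministic set of size at most $e^{O(n)}n^{\eta n}$.

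Fix one of them with $\mathrm{err}\ge\alpha n$. The function $\nu\mapsto\nu^{\otimes m}(X\circ\sigma)$ depends on $X$ through sufficient statistics taking at most $(m+1)^{n+|E|}$ values. For each value choose a $\nu$ within a factor two of the supremum. Lemma 2 and Markov's inequality for the square root of the likelihood ratio give

$$\mathbb P(\sigma\text{ is likely})\le e^{O(n\log m)-a_0\alpha mn}.$$

The union bound tends to zero once $\eta<ca_0\alpha$. ∎

### C Proof of Theorem 3

For any ordered family of variables and any partition, the chain rule writes $\mathcal I(\mathcal P)$ as a sum of nonnegative terms, one for each variable. Keeping only the first element $v_C$ of each block gives

$$\mathcal I(\mathcal P)\ge\sum_{C\in\mathcal P}I\big(\xi_{v_C};(\xi_u)_{u\prec v_C}\big).\tag{13}$$

This applies to empirical laws as well.

*Proof of Theorem 3, part 1.* Conditions (A1) and (A2) are clear, and (A3) follows from Lemma 3. Order the torus lexicographically. For fixed $r$, all but $o(n)$ vertices $v$ come after all of $v+Q$. Also $I_{\mu^+}(x_0;x_Q)\uparrow\iota$ as $r\to\infty$. So (13) gives $\mathcal I(\mathcal P)\ge\iota|\mathcal P|-o(n)$, uniformly in $\mathcal P$.

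Under $\mu^+$, the entropy of a box $U$ is at least $(h-\iota)|U|$. Tiling by boxes, (12) gives $H(V)\ge n(h-\iota)-o(n)$. Hence the singleton partition has $\mathcal I=n\iota+o(n)$. This proves (3) on the torus and identifies the constant of Theorem 2 with (1). Now apply Theorem 2 and Lemma 4. ∎

For the algorithm, we need to distinguish edges from all other pairs. Let $\hat\rho(u,v)=\langle X_u,X_v\rangle/m$.

**Lemma 7.** *There are $\rho<\mathbb E_{\mu^+}x_0x_{e_1}$ and $a_1>0$ with the following property for large $L$. If $F$ is a set of nonadjacent pairs, with each vertex in at most $2d$ of them, then $\mathbb P(\hat\rho\ge\rho\text{ on all of }F)\le e^{-a_1m|F|}$.*

*Proof.* We use the reflection argument of Messager and Miracle-Solé (1977), in symmetric boxes with plus boundary, and pass to the limit. Let $z\mapsto z^*$ be the reflection in a coordinate hyperplane midway between sites, and put $\tau_z=(x_z-x_{z^*})/2$. Given all sums $x_z+x_{z^*}$, the nonzero $\tau_z$ on one side form a zero-field ferromagnet with coupling $2\theta$. So for $u,v$ on that side,

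$$\mathbb E\,x_ux_v-\mathbb E\,x_ux_{v^*}=2\,\mathbb E\,\tau_u\tau_v\ge0.$$

If $u$ and $v$ are adjacent, the difference is at least $2\tanh(2\theta)\,\mathbb P(\tau_u\tau_v\ne0)$, which is bounded away from zero. Thus $\mathbb E_{\mu^+}x_0x_z$ is nonincreasing in each $|z_i|$, and strictly smaller at $2e_1$ and $e_1+e_2$ than at $e_1$. Let $\rho_2$ be its supremum over $|z|_1\ge2$. Choose $\rho$ and $r_1$ with

$$\rho_2+2(M_{r_1}-M)<\rho<\mathbb E_{\mu^+}x_0x_{e_1}.$$

Select a fixed fraction of $F$ whose $r_1$-neighborhoods are disjoint and nonadjacent. Given the spins outside these neighborhoods, the products $x_ux_v$ are independent. By Griffiths' comparison inequality, each has mean at most its mean under plus boundary conditions. Monotone coupling with $\mu^+$ bounds that mean by $\rho_2+2(M_{r_1}-M)$. Apply Hoeffding's inequality over pairs and columns. ∎

Choose $\gamma'\in(\gamma,\iota)$ and $r\ge1$ with $I_{\mu^+}(x_0;x_Q)>\gamma'$. Identify rows with their true vertices. Clusters are defined by Lemma 6 with $K=|\Lambda_{2w}|$ and an $\varepsilon$ fixed below.

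Call $u$ *$t$-quiet* if every $S\ni u$ with $|S|\le K$ and $\kappa+1$ clusters satisfies two conditions:

- $\hat{\mathcal I}(S)\le\gamma\kappa+t$;
- every set $F$ of pairs in $S$ as in Lemma 7, with $\hat\rho\ge\rho$ on all of $F$, has $a_1|F|\le\gamma\kappa+t$.

By Lemmas 6 and 7 and a union bound,

$$\mathbb P(u\text{ is not }t\text{-quiet})=O\big(e^{-m(t-\varepsilon)}\big).\tag{14}$$

An edge of a window is *false* if its image is not an edge of the torus. The next proof is a discrete form of the hole-filling technique from elliptic regularity.

**Lemma 8.** *There is $C_1\ge1$, independent of $w$, $R$ and $\varepsilon$, such that the following holds for large $w$. If $\phi$ has $f$ defects and $\phi(\Lambda_w)$ contains a $t$-quiet vertex, then $\Lambda_w$ has at most $C_1(f+t)+1/3$ false edges.*

*Proof.* Let $b_k$ count the false edges of $\Lambda_k$. For $w\le k\le2w$, let $S=\phi(\Lambda_k)$ have $\kappa+1$ clusters, and put $b'=b_k-b_{k-r}$.

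Since $d\ge2$, the shell $\Lambda_k\setminus\Lambda_{k-r}$ is connected, so its image meets at most $b'+1$ clusters. The lexicographically first site $z$ of any other cluster has $z+Q\subseteq\Lambda_k$. By (13) and quietness,

$$\gamma'(\kappa-b'-f)\le\hat{\mathcal I}(S)\le\gamma\kappa+t.$$

False edges of $\Lambda_{k-r}$ that touch no defect have $\hat\rho\ge\rho$, so $a_1(b_{k-r}-2df)\le\gamma\kappa+t$. Eliminating $\kappa$ gives $b_{k-r}\le C_1(b_k-b_{k-r}+f+t)$. Equivalently,

$$b_{k-r}-C_1(f+t)\le\frac{C_1}{1+C_1}\,\{b_k-C_1(f+t)\}.$$

Iterate $\lfloor w/r\rfloor$ times, starting from $b_{2w}\le d(4w+1)^d$. ∎

A *true window* is a map $z\mapsto a+Oz$, where $O$ is a signed permutation matrix. For large $L$, two distinct true windows agree on at most a fraction $1/(2w+1)$ of $\Lambda_w$.

**Lemma 9.** *Fix $b$ and let $w$ be large in terms of $b$ and $d$. A window with at most $b$ false edges in $\Lambda_w$ agrees with a true window on 99% of $\Lambda_w$. If there are no false edges in $\Lambda_w$, the two also agree at $0$.*

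*Proof.* Call $z\in\Lambda_{w-1}$ *intact* if $z+\Lambda_1$ has no false edge. For $L\ge5$, every 4-cycle of the torus is a unit square, so on $z+\Lambda_1$ the window maps unit squares to unit squares. It therefore maps perpendicular edges at $z$ to perpendicular edges, and opposite edges to opposite edges. Completing squares shows that it agrees with a true window on $z+\Lambda_1$. Adjacent intact sites give the same true window, because their boxes share a unit cube.

At most $3^db$ sites are not intact. Join two uniform sites of $\Lambda_{w-1}$ by changing one coordinate at a time. A given site lies on this path with probability at most $d(2w-1)^{1-d}$. So one component of intact sites contains a fraction at least $1-d3^db(2w-1)^{1-d}$ of $\Lambda_{w-1}$. ∎

*Proof of Theorem 3, part 2.* We first choose $T$ independently of $w$. By Lemma 3 and Hoeffding's inequality, a given site of a true window is a defect with probability at most $e^{-a_2m}$, for some $a_2>0$. Take $j$ with $ja_2\ge\gamma+2$.

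By (A3), there is $R_0$ such that $j$ sites at mutual distance greater than $R_0$ are all defects with probability at most $e^{m-ja_2m}=o(1/n)$. For fixed $w$ there are $O(n)$ such tuples in true windows. So w.h.p. every true window has at most $T=j|\Lambda_{R_0}|$ defects and is listed.

Put $t_0=1/(3C_1)$ and $\varepsilon=t_0/2$. By (14), w.h.p. all vertices are $(\gamma+1)$-quiet. Take $w$ large enough for Lemma 8, and for Lemma 9 with $b=C_1(T+\gamma+1)+1$. Then every listed window agrees with a true window on 99% of $\Lambda_w$.

Let $g$ be the automorphism of the torus given by the true window of $\phi_0$. We claim that the true window of $\phi_a$ is $g(a+\cdot)$ for every $a$. Suppose this holds at $a$. Then $g(a+e+\cdot)$ is itself eligible in step 3. The true window of any eligible $\phi$ agrees with $g(a+e+\cdot)$ on a fraction at least $0.88-1/(2w+1)$ of $\Lambda_w$, so the two coincide. This proves the claim.

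Now let $a\ne0$ be such that $g(a+\cdot)$ has no defects and all its vertices are $t_0$-quiet. Then $\phi_a$ has no defects, by minimality, and $\phi_a(\Lambda_w)$ contains a $t_0$-quiet vertex. Lemma 8 bounds its false edges in $\Lambda_w$ by $2/3$, so there are none. Lemma 9 gives $\phi_a(0)=g(a)$.

Summing over all orientations, the expected number of other positions $a$ is $O(1+ne^{-a_2m}+ne^{-t_0m/2})$. Resolving repeated values at most doubles the number of errors, and Markov's inequality gives the bound $n^{1-\delta}$. There are at most $n^K$ windows, so the running time is polynomial. ∎
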